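# Lexicographic Linear Reinforcement Learning without a Trade-off Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for linear Reinforcement Learning (RL) with lexicographic rewards assume a known bound $\lambda$ on the trade-off between objectives. Xue et al. (2025) asked whether comparable guarantees exist without this assumption. We show that they exist for almost every problem, and that they cannot exist for all. Since lower objectives influence decisions only through ties, "almost every" is taken separately within each pattern of ties. We give one parameter-free, polynomial-time algorithm for linear Markov decision processes with finitely many actions and i.i.d. initial states. For every transition model, every pattern of ties, and almost every reward having those ties, its regret over $K$ episodes is almost surely $O(\sqrt{K\log\log K})$ on all objectives. No gap, margin or coverage condition is imposed. The algorithm recovers the subspace spanned by the ties exactly, and then recognizes ties by linear algebra. The rate is optimal, including the iterated logarithm, and the bound must depend on the instance. Finally, with three objectives, two actions and horizon three, no algorithm has sublinear regret on every instance.

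## 1. Introduction

Many sequential decision problems rank their objectives. A controller should first be safe, then fast among the safe options, then cheap among the fast ones. Multi-objective RL (MORL) with lexicographic rewards models such rankings (Gábor et al., 1998; Skalse et al., 2022). Its appeal is that the user supplies an order and no exchange rates.

Xue et al. (2025) began the regret analysis of this problem in linear Markov Decision Processes (MDPs). For objective $i$ they state the bound $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$, where $d$ is the dimension, $H$ is the horizon, and $\Lambda^i(\lambda)=1+\lambda+\dots+\lambda^{i-1}$. Their Assumption 1, applied to the optimal action values and an optimal action $a_*$, reads

$$Q^i_{*,h}(x,a)-Q^i_{*,h}(x,a_*)\le\lambda\max_{j<i}\{Q^j_{*,h}(x,a_*)-Q^j_{*,h}(x,a)\}.\tag{1}$$

Their algorithm needs $\lambda$, so an exchange rate returns as an input. Moreover, (1) often fails for every $\lambda$ when states are continuous. Near a decision boundary of the first objective, switching actions costs almost nothing in that objective but can gain a constant in the second. Xue et al. leave the removal of this assumption as their main open question.

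Two easy answers miss the point. A bound that is uniform over instances is impossible already with two actions (Example 1), so guarantees must be given instance by instance. On the other hand, a guarantee for generic rewards says little, because a generic first objective has no ties and decides every choice alone.

We therefore let an adversary choose the dynamics and prescribe which actions tie, in which states, for which objectives. Only the remaining freedom in the rewards is taken to be generic. Our contributions are as follows.

- We propose an algorithm that needs no knowledge of the trade-offs, the ties or $K$. For every choice of dynamics and ties, and almost every reward with those ties, its regret is $O(\sqrt{K\log\log K})$ on every objective (Theorem 1).
- We bound the leading constant explicitly. It has the same geometric form as $\Lambda^i(\lambda)$, with a ratio $\lambda_*$ that we prove to be finite. Under a much weaker condition, the same algorithm has regret $O(K^{1-c})$ (Theorem 2).
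- We show that no algorithm improves on $\sqrt{K\log\log K}$ in this almost-everywhere sense (Theorem 3).
- We show that the exceptional set is unavoidable: every algorithm fails to have sublinear regret on some fixed instance (Theorem 4).

*Table 1. Regret guarantees for lexicographic rewards. The first two rows are uniform over instances. The last two concern fixed instances as $K\to\infty$.*

| Work | Scope | Regret |
|---|---|---|
| Hüyük & Tekin (2021) | Finite bandits; an arm is charged only for the first objective it loses | $\widetilde O(K^{2/3})$ |
| Xue et al. (2025) | Linear MDPs with a known finite $\lambda$ | $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$ |
| **This work** | Linear MDPs, any ties, almost every reward | $O(\sqrt{K\log\log K})$, optimal |
| **This work** | All linear MDPs | $o(K)$ is impossible |

## 2. Related Work

### 2.1. Linear Reinforcement Learning

Jin et al. (2020) gave an efficient algorithm with $\sqrt K$ regret for linear MDPs, and He et al. (2023) attained the minimax leading term. Such bounds tolerate any number of mistakes with tiny gaps. With lexicographic rewards, each such mistake can cost a constant in a lower objective.

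Margin conditions limit how often tiny gaps occur (Farahmand, 2011; Hu et al., 2021). Diversity conditions let an agent learn from optimal play alone (Hao et al., 2020; Bastani et al., 2021; Papini et al., 2021), and Kannan et al. (2018) obtain diversity by perturbing contexts. We assume neither kind of condition and leave the state distribution arbitrary. Weak versions of both turn out to hold for almost every reward. Our policy updates use Monte Carlo regression, in the spirit of Bagnell et al. (2003).

### 2.2. Multi-objective Reinforcement Learning

Lexicographic methods usually treat two actions as tied when their values differ by less than a tolerance (Wray et al., 2015; Skalse et al., 2022; Xue et al., 2025). In bandits, Tekin & Turğay (2018) handle two objectives with contexts. Hüyük & Tekin (2021) point out that ties cannot be certified, and note that their prior-free bound does not extend to the regret used here. Xue et al. (2026) assume knowledge of either $\lambda$ or the numbers of tied arms.

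The closest ideas come from statistics. Cover (1973) showed that one can decide in the limit whether a mean is rational, outside a null set of irrational means. Our search for ties adapts his device of testing a slowly growing list of hypotheses. Our impossibility proof uses the topological obstruction to consistency studied by Le Cam & Schwartz (1960) and Dembo & Peres (1994). Rates with instance-dependent constants follow the viewpoint of Bousquet et al. (2021).

## 3. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Pi_L$ for the orthogonal projection onto a subspace $L$. The *essential span* of a finite measure on $\mathbb R^d$ is the smallest subspace carrying all its mass.

**MORL.** There is a measurable state space $\mathcal S$, a set $\mathcal A$ of $A<\infty$ actions, a horizon $H$, and $m$ objectives.

**Definition 1 (Linear Model).** *A known measurable map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|\le1$. For unknown vectors $\mu_h$ of finite signed measures and unknown $\theta^i_h\in\mathbb R^d$,*

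$$\mathbb P_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad r^i_h(x,a)=\langle\phi(x,a),\theta^i_h\rangle\in[0,1].$$

*Initial states are drawn independently from an unknown law $\nu_1$, which may be a point mass. We call $(\phi,\mu,\nu_1)$ the dynamics.*

A randomized Markov policy $\pi$ has value functions $V^i_{\pi,h}$ and $Q^i_{\pi,h}=\langle\phi,w^i_{\pi,h}\rangle$, where $w^i_{\pi,h}=\theta^i_h+\int V^i_{\pi,h+1}\,d\mu_h$. Given weights $v=(v^i_h)$, the *greedy policy* of $v$ chooses uniformly among the actions that lexicographically maximize $(\langle\phi(x,a),v^i_h\rangle)_{i\in[m]}$.

Expectations preserve the lexicographic order, so backward induction gives the optimal values. With $V_{*,H+1}=0$,

$$w^i_h=\theta^i_h+\int V^i_{*,h+1}\,d\mu_h,\qquad Q^i_{*,h}=\langle\phi,w^i_h\rangle,\qquad (V^i_{*,h}(x))_i=\operatorname*{lexmax}_{a}\,(Q^i_{*,h}(x,a))_i.\tag{2}$$

The greedy policy $\pi_*$ of $w=(w^i_h)$ is lexicographically optimal. Let $\nu_h$ and $\nu^*_h$ be the laws of the state at step $h$ under uniformly random actions and under $\pi_*$. Under any policy, that law is at most $A^{h-1}\nu_h$.

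**The Learning Process.** In episode $k$ the agent picks a policy $\pi_k$, plays it, and observes the states and rewards. Its regret on objective $i$ is

$$R^i(K)=\sum_{k=1}^K\big(V^i_{*,1}(x_{k,1})-V^i_{\pi_k,1}(x_{k,1})\big).$$

The summands can be negative for $i\ge2$. Our lower bounds concern $R^i(K)$. Our upper bounds hold for the larger quantity $\bar R^i(K)$, the sum of their absolute values.

**Ties.** Fix the dynamics and let $\theta$ range over $\mathbb R^{dmH}$. By (2), $w_h-\theta_h$ is a function of $w_{h+1}$. Hence $\theta\mapsto w$ is a bijection that preserves Lebesgue measure, and we use $w$ as coordinates for the rewards. Write $z(x,a,b)=\phi(x,a)-\phi(x,b)$.

**Definition 2 (Tie Pattern).** *A tie pattern $\mathcal E$ consists of measurable sets $\mathcal E^i_h\subseteq\mathcal S\times\mathcal A^2$. A reward respects $\mathcal E$ if, for all $i,h$ and $\nu_h$-almost every $x$,*

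$$(x,a,b)\in\mathcal E^i_h\ \Longrightarrow\ Q^i_{*,h}(x,a)=Q^i_{*,h}(x,b).$$

Let $L^i_h$ be the smallest subspace that contains the differences $z(x,a,b)$ with $(x,a,b)\in\mathcal E^i_h$, for $\nu_h$-almost every $x$. The rewards respecting $\mathcal E$ form the linear space $\Omega(\mathcal E)=\prod_{i,h}(L^i_h)^\perp$. **"Almost every reward respecting $\mathcal E$" refers to Lebesgue measure on this space.**

The restriction to rewards in $[0,1]$ leaves a set of positive measure. Indeed, the constant reward $1/2$ respects every pattern, and moving each $w^i_h$ by at most $1/4$ changes $r=Q-\mathbb PV$ by at most $1/2$.

**Three Kinds of Directions.** For a given instance, the *tie subspace* $T^i_h$ is the subspace $L^i_h$ for the pattern of all its ties. Thus $w^i_h\perp T^i_h$, and at almost every state two actions tie in objective $i$ exactly when their difference lies in $T^i_h$.

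Let $W_h$ be the essential span of $\phi(x_h,a_h)$ under $\pi_*$. We decompose $\mathbb R^d=T^i_h\oplus M^i_h\oplus N^i_h$ orthogonally into tied, played and unplayed directions:

$$M^i_h=(W_h+T^i_h)\cap(T^i_h)^\perp,\qquad N^i_h=(W_h+T^i_h)^\perp.\tag{3}$$

The *near-tie set* $B^i_h(t)$ consists of the states $x$ having a difference $z=z(x,a,b)\notin T^i_h$ with

$$|\langle z,w^i_h\rangle|\le t\cdot\operatorname{dist}(z,T^i_h).$$

**Definition 3.** *An instance is Diophantine if $\nu_h(B^i_h(t))=O(t^\alpha)$ for some $\alpha>0$ and all $i,h$. It is regular if the following hold for all $i,h$.*

- **(R1)** $\nu_h(B^i_h(t))=O(t)$.
- **(R2)** *There is $\rho>0$ such that, for $\nu_h^*$-almost every $x$, every optimal action $a$, and every $b$ tied with $a$ in objectives $1,\dots,i-1$, the difference $z=z(x,a,b)$ satisfies $\langle z,w^i_h\rangle\ge\rho\|\Pi_{N^i_h}z\|$.*

Theorem 1 does not assume these properties. We prove that they hold almost everywhere.

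## 4. Algorithm

Algorithm 1 works in epochs. It keeps coarse weights $\tilde w$, learned from a few exploratory episodes, and fine weights $\hat w$, which control nearly all the play. The *return* of objective $i$ at step $h$ is $\sum_{h'\ge h}r^i_{h'}$. Least-squares problems are solved with minimum norm.

---

**Algorithm 1** Tie-Subspace Reinforcement Learning (TSRL)

Set $\tilde w=\hat w=0$. For $\ell=1,2,\dots$, put $\tau_\ell=2^{-\sqrt\ell}$ and do the following.

1. **Explore.** For each $h$, play a batch of $\lceil2^{\ell/3}\rceil$ episodes that act uniformly at steps $1,\dots,h$ and greedily for $\tilde w$ afterwards. Store the step-$h$ state of the first one as $y_{h,\ell}$.
2. **Survey.** Play $\ell$ episodes greedily for $\tilde w$. Let $\hat W_h$ be the span of their step-$h$ features.
3. **Exploit.** Play $2^\ell$ episodes with $\hat\pi_\ell$, the greedy policy of $\hat w$.
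4. **Update.** For each $i,h$:
   - Regress the returns on the step-$h$ features in exploration batch $h$, obtaining $\bar w^i_h$.
   - Compute $\hat T^i_h$ by Algorithm 2, and set $\tilde w^i_h=\Pi_{(\hat T^i_h)^\perp}\bar w^i_h$.
   - Form $\hat M^i_h,\hat N^i_h$ from $\hat W_h,\hat T^i_h$ as in (3).
   - Using the exploitation episodes whose step-$h$ feature lies in $\hat W_h$, regress the returns on that feature, with the coefficient restricted to $\hat M^i_h$. Call the result $v^i_h$.
   - Set $\hat w^i_h=v^i_h+\Pi_{\hat N^i_h}\tilde w^i_h$ if this vector is within $\tau_\ell$ of $\tilde w^i_h$. Otherwise set $\hat w^i_h=\tilde w^i_h$.

---

**Algorithm 2** Tie Scan

Start with $\hat T=\{0\}$. For $j=1,\dots,\ell$, and for each pair $(a,b)$ in a fixed order:

1. Let $z=z(y_{h,j},a,b)$. Skip it if $z\in\hat T$.
2. Let $u=\Pi_{\hat T^\perp}z/\|\Pi_{\hat T^\perp}z\|$.
3. If $|\langle u,\bar w^i_h\rangle|\le\tau_\ell$, replace $\hat T$ by $\hat T+\mathbb Ru$.

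Return $\hat T$.

---

**Tie Scan.** The scan restarts in every epoch and always reads the oldest states first. A fixed prefix of the list contains a basis of the tie subspace, and this prefix is eventually classified correctly. Later differences are tested only through their normalized residuals. So a difference that lies extremely close to the tie subspace is not mistaken for a tie.

**Decision-making.** Action selection uses no tolerance. The weights are orthogonal to $\hat T^i_h$, so actions whose difference lies in that subspace get equal scores, and the next objective decides.

## 5. Theoretical Guarantees

**Theorem 1.** *Fix any dynamics and any tie pattern $\mathcal E$. For almost every reward respecting $\mathcal E$, TSRL almost surely satisfies*

$$\bar R^i(K)=O\big(\sqrt{K\log\log K}\big)\qquad\text{for all } i\in[m].$$

*The same bound holds for the number of episodes containing an action that is not lexicographically optimal. The implied constants depend on the instance.*

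To make the leading constant explicit, define

$$\kappa=\max_{i,h}\sup_{t>0}\frac{\nu^*_h(B^i_h(t))}{t},\qquad \gamma=\min_{i,h}\ \min_{v\in M^i_h,\,\|v\|=1}\mathbb E_{\pi_*}\langle\phi(x_h,a_h),v\rangle^2,\qquad\lambda_*=\frac{12mH^2\kappa}{\gamma}.$$

Set $\gamma=1$ if every $M^i_h$ is zero. We always have $0<\gamma\le1$, because a vector in $M^i_h$ that is orthogonal to $W_h$ is zero. Property (R1) gives $\kappa<\infty$.

**Theorem 2.** *On every regular instance, the conclusions of Theorem 1 hold, and almost surely*

$$\limsup_{K\to\infty}\frac{\bar R^i(K)}{\sqrt{K\log\log K}}\le4H\sqrt d\sum_{s=1}^{\min\{i-1,H\}}\lambda_*^s.$$

*On every Diophantine instance, there is $c>0$ such that $\bar R^i(K)=O(K^{1-c})$ almost surely for all $i$.*

**Remark 1.** For $i=1$ the sum is empty. Every instance with finitely many states is regular, since it has finitely many nonzero gaps and its ties lie in $T^i_h$. Lemma 1 shows that $\kappa$ is typically polynomial in $d,A,m,H$.

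The next two theorems show that neither the rate nor the words "almost every" can be improved.

**Theorem 3.** *Let $m=H=3$, $A=2$ and $d=6$. There are dynamics indexed by $p\in[1/4,3/4]$, and a set $\Theta$ of rewards of positive measure, with the following properties. All these instances are regular, and all violate (1) for every $\lambda$. For every algorithm, every $\theta\in\Theta$ and almost every $p$, almost surely*

$$\limsup_{K\to\infty}\frac{\max_iR^i(K)}{\sqrt{K\log\log K}}\ge\frac1{32}.$$

By Fubini's theorem, for almost every $p$ the bound holds for almost every $\theta\in\Theta$. This matches the quantifiers of Theorem 1.

**Theorem 4.** *Let $m=H=3$, $A=2$ and $d=7$. There is a family of instances, with a fixed initial state and common known rewards, that has the following property. If an algorithm satisfies $\limsup_K\mathbb E R^i(K)/K\le0$ for $i=1,2$ on every member, then on some member*

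$$\limsup_{K\to\infty}R^3(K)/K=1\quad\text{almost surely},\qquad\limsup_{K\to\infty}\mathbb ER^3(K)/K=1.$$

**Remark 2.** Almost surely sublinear regret implies the hypothesis, by Fatou's lemma. So no algorithm has sublinear regret on all instances, either almost surely or in expectation.

**Complexity Analysis.** The regressions need only running sums. An episode costs $O(Hd(mA+d))$ arithmetic operations, and the update in epoch $\ell$ costs $O(mH(d^3+\ell A^2d^2))$. The total is linear in $K$. Subspace membership is tested in exact arithmetic.

**Scope.** The guarantees are asymptotic, so they complement the finite-$K$ bounds available under (1). We do not bound the time needed to identify the subspaces, and Example 1 shows that no uniform bound is possible. Uniform exploration can make this time exponential in $H$, but it does not affect the constant in Theorem 2. We require exact linearity.

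## 6. Challenges and Key Techniques

### 6.1. Challenges

**No Uniform Guarantee.** An undetectable change in the first objective can reverse what the others require.

**Example 1.** *A safe action earns $(1/2,0,1)$. A gamble earns $(0,1,0)$, followed by $(1,0,0)$ with probability $1/2\pm\epsilon$. For $\epsilon=1/(10K)$, the two laws of $K$ episodes are within $1/5$ in total variation. Each safe play adds one to $R^2$ under the plus sign, and each gamble adds one to $R^3$ under the minus sign. One of these expected regrets is therefore at least $2K/5$.*

If initial states were arbitrary, episode $k$ could present this choice with $\epsilon=2^{-k}/10$. The same two instances would then be hard for all $K$. This is why we take initial states to be i.i.d.

**Near Ties Can Crowd Around Exact Ties.** Generic rewards do not ensure an ordinary margin condition.

**Example 2.** *Let state $j\ge0$ have probability proportional to $(j+1)^{-2}$ and feature difference $z_j$. Suppose $z_0$ is a prescribed tie of objective 1, and $z_j=z_0+2^{-j}u$ for $j\ge1$, with $u\perp z_0$. Every reward with this tie has gaps $2^{-j}\langle u,w^1\rangle$. If these are nonzero, a tolerance $\tau$ wrongly declares ties on mass of order $1/\log(1/\tau)$, even when given the true values.*

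Once $z_0$ is known to be a tie, all these comparisons reduce to the sign of the single number $\langle u,w^1\rangle$. This motivates the factor $\operatorname{dist}(z,T^i_h)$ in the near-tie set.

**Exploration Is Expensive.** An exploratory episode may cost a constant. Spending $n$ of them gives error $n^{-1/2}$, and hence regret of order $n+K/\sqrt n\ge K^{2/3}$. To reach $\sqrt K$, the agent must get its precision from optimal play, which may never excite some directions.

### 6.2. Key Techniques

Two geometric facts hold for arbitrary dynamics. The first follows from the Hardy–Littlewood maximal inequality.

**Lemma 1.** *For almost every $w\in\Omega(\mathcal E)$, we have $T^i_h=L^i_h$ for all $i,h$, and (R1) holds. Suppose further that the coordinates of $w$, in orthonormal bases of the spaces $(L^i_h)^\perp$, are independent with densities at most $1/s$. Then $\kappa\le3mHA^2d^{3/2}/(s\delta)$ with probability at least $1-\delta$.*

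The second says that constant accuracy suffices in the unplayed directions. The rewards for which it fails lie on boundaries of convex sets.

**Lemma 2.** *For almost every $w\in\Omega(\mathcal E)$, (R2) holds.*

We use three conventions when analyzing TSRL. *Eventually* means almost surely for all large $\ell$. A sequence is *geometric* if it is almost surely $O(2^{-c\ell})$ for some constant $c>0$. Finally, let $F_h$ be the essential span of the step-$h$ features under uniform actions. Almost surely all observed features lie in $F_h$, so we identify $w^i_h$ and $w^i_{\pi,h}$ with their projections onto $F_h$.

**Lemma 3.** *On a Diophantine instance, eventually $\hat T^i_h=T^i_h$ and $\hat W_h=W_h$ for all $i,h$. Moreover, $\|\tilde w^i_h-w^i_h\|$ is geometric.*

For the weights $\hat w$ that define $\hat\pi_\ell$, put

$$e^i_{h,\ell}=\|\Pi_{M^i_h}(\hat w^i_h-w^i_h)\|,\qquad D^i_{h,\ell}=\int|V^i_{*,h}-V^i_{\hat\pi_\ell,h}|\,d\nu^*_h,\qquad\epsilon_\ell=\sqrt{2^{-\ell}\log\ell},$$

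with $D^i_{H+1,\ell}=0$. The last two lemmas bound each of these errors by the other.

**Lemma 4.** *On a Diophantine instance, $\|\hat w^i_h-w^i_h\|$ is geometric, and eventually*

$$e^i_{h,\ell+1}\le H\sqrt{2d/\gamma}\;\epsilon_\ell+(4/\gamma)\,D^i_{h+1,\ell}.$$

**Lemma 5.** *On a regular instance, eventually*

$$D^i_{h,\ell}\le D^i_{h+1,\ell}+2\kappa H\sum_{j<i}e^j_{h,\ell}+o(1)\sum_{j\le m}e^j_{h,\ell},$$

*and an episode of $\hat\pi_\ell$ contains a suboptimal action with probability at most $2\kappa\sum_{j,h}e^j_{h,\ell}$.*

## 7. Conclusion and Future Work

The trade-off assumption can be removed from lexicographic linear RL for almost every reward with any prescribed ties. The optimal regret in this sense has order $\sqrt{K\log\log K}$, and no algorithm is consistent on all instances. Linearity is what makes the positive result possible: finitely many observed ties determine all the others.

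It remains to shorten the identification phase through directed exploration, and to determine what survives under approximate linearity.

# A. Proof of Theorem 1

By Lemmas 1 and 2, almost every reward respecting $\mathcal E$ gives a regular instance. Apply Theorem 2. $\square$

# B. Proof of Theorem 2

Let episode $K$ lie in epoch $J$. Then $2^J\le2K$, and only $O(K^{1/3})$ of the first $K$ episodes explore or survey.

For independent $X_k\in[0,1]$, Markov's inequality applied to $\exp(\sum X_k)$ gives

$$\Pr\Big(\sum X_k\ge2\sum\mathbb EX_k+\ell\Big)\le e^{-\ell}.\tag{4}$$

Apply this to each exploitation batch, conditionally on the past. Almost surely,

$$\bar R^i(K)\le2\sum_{\ell\le J}2^\ell D^i_{1,\ell}+O(K^{1/3}).\tag{5}$$

On a Diophantine instance, Lemmas 3, 4 and 6 show that $D^i_{1,\ell}$ is geometric. This gives the bound $O(K^{1-c})$.

Now let the instance be regular. Put $E^i_h=\limsup_\ell e^i_{h,\ell}/\epsilon_\ell$ and $D^i_h=\limsup_\ell D^i_{h,\ell}/\epsilon_\ell$. Since $\epsilon_\ell/\epsilon_{\ell+1}\to\sqrt2$ and $\gamma\le1$, Lemma 4 gives

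$$E^i_h\le\frac6\gamma\Big(\frac{H\sqrt d}3+D^i_{h+1}\Big).$$

If $E^j_h$ is finite for all $j$, Lemma 5 gives

$$D^i_h\le D^i_{h+1}+2\kappa H\sum_{j<i}E^j_h.$$

Backward induction from $D^i_{H+1}=0$ shows that all these quantities are finite. Hence $D^1_h=0$, and for $i\ge2$, summing over steps yields

$$D^i_h\le\lambda_*\Big(\frac{H\sqrt d}3+\max_{j<i,\ h'>h}D^j_{h'}\Big).$$

Each use of this inequality lowers $i$ and raises $h$. Therefore $D^i_1\le\frac13H\sqrt d\sum_{s=1}^{\min\{i-1,H\}}\lambda_*^s$. Also,

$$\sum_{\ell\le J}2^\ell\epsilon_\ell\le\frac{\sqrt{2^J\log J}}{1-2^{-1/2}}\le5\sqrt{K\log J}.$$

Substituting into (5), with $J\le1+\log_2K$, proves the regret bound.

By Lemma 5, an exploitation episode contains a suboptimal action with probability $O(\epsilon_\ell)$. Inequality (4) then bounds the number of such episodes by $O(\sqrt{K\log\log K})$. $\square$

# C. Proof of Theorem 3

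**The instances.** The features will be convex combinations of six basis vectors, each with its own reward and next-state law. The model is therefore linear.

| Basis vector | Reference reward | Next state |
|---|---|---|
| $f_{\rm start}$ | $(0,0,0)$ | $y$ uniform on $[0,1]$ |
| $f_{\rm gamble}$ | $(0,1,0)$ | win with probability $p$, otherwise end |
| $f_0$ | $(0,0,1)$ | end |
| $f_1$ | $(1,0,1)$ | end |
| $f_{\rm win}$ | $(1,0,0)$ | end |
| $f_{\rm end}$ | $(0,0,0)$ | end |

Episodes begin at start. At start, win and end, both actions have the corresponding basis vector as their feature. At $y$, the gamble has feature $f_{\rm gamble}$ and the safe action has feature $yf_1+(1-y)f_0$. Let $\Theta$ be a small neighborhood of the reference rewards within $[0,1]^{dmH}$.

Let $\Delta^i(y)$ be the advantage of gambling at $y$. It is affine in $(y,p)$ and equals $(p-y,1,-1)$ at the reference rewards. If $\Theta$ is small enough, the following hold for $p\in[1/4,3/4]$.

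- $\Delta^1$ decreases in $y$ and vanishes at a point $y_*(p)\in(0,1)$. The map $y_*$ is affine, with slope at least $1/2$.
- $\Delta^2=\alpha_2+\beta_2\Delta^1$ and $\Delta^3=-\alpha_3+\beta_3\Delta^1$, where $\alpha_2,\alpha_3\ge1/2$ and $|\beta_2|,|\beta_3|\le1$. Both functions are bounded away from zero.

These facts give (R1). Both actions are optimal on intervals, so $W_2$ contains every feature difference, which gives (R2). Letting $y\downarrow y_*$ violates (1) for every $\lambda$.

**Reduction to estimation.** Let $g_k(y)$ be the probability that $\pi_k$ gambles at $y$, and let $\bar g_K=K^{-1}\sum_k\int g_k$. Then $R^i(K)=\sum_k\int(\mathbf 1\{y\le y_*\}-g_k)\Delta^i\,dy$. Thus $R^1\ge0$, and

$$R^2=\alpha_2K(y_*-\bar g_K)+\beta_2R^1,\qquad R^3=-\alpha_3K(y_*-\bar g_K)+\beta_3R^1.$$

Hence $K|y_*-\bar g_K|\le4\max_iR^i$. Fix $\theta$ and define the estimator $\hat p_K$ by $y_*(\hat p_K)=\bar g_K$. It satisfies

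$$K|\hat p_K-p|\le8\max_iR^i(K).\tag{6}$$

**The iterated logarithm.** Draw $p$ uniformly from $[0,1]$. In episode $k$, toss a coin $b_k$ of bias $p$, which decides the gamble if it is taken. Let $\mathcal F_K$ be generated by $b_1,\dots,b_K$, all the states $y$, and the algorithm's random seed. Then $\hat p_K$ is $\mathcal F_K$-measurable.

The posterior of $p$ is a Beta law. Its variance is at most $1/(4K)$, and its mean is within $1/K$ of the sample mean $\bar b_K$. So it puts mass at least $3/4$ within $2/\sqrt K$ of $\bar b_K$.

Let $r_K=\frac14\sqrt{\log\log K/K}$, and let $G_n$ be the event that $|\hat p_K-p|\le r_K$ for all $K\ge n$. Since $p=\lim\bar b_K$, Lévy's zero-one law gives $\Pr(G_n|\mathcal F_K)\to1$ almost surely on $G_n$. On that event, for large $K$ the posterior puts mass above $1/2$ within $r_K$ of $\hat p_K$. The two intervals must then meet, so

$$|\bar b_K-p|\le2r_K+2/\sqrt K.$$

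The law of the iterated logarithm says that $\limsup|\bar b_K-p|\sqrt{K/\log\log K}=\sqrt{2p(1-p)}$. This exceeds $1/2$ on $[1/4,3/4]$. Hence every event $G_n\cap\{1/4\le p\le3/4\}$ is null. Fubini's theorem and (6) finish the proof. $\square$

# D. Proof of Theorem 4

**The instances.** Let $t_1,t_2,\dots$ enumerate the rationals in $(0,1)$, and define

$$F(p)=\sum_{n:\,t_n\le p}2^{-n},\qquad G(p)=\sum_n2^{-n}\max\{t_n,p\}.$$

An instance has parameters $(p,q)\in[0,1]^2$. Its states are the initial state, states $y_n$ for $n\ge1$, and four states $o_{bc}$ with $b,c\in\{0,1\}$. There are seven basis vectors.

| Basis vector | Reward | Next state |
|---|---|---|
| $f_{\rm left}$ | $(0,0,0)$ | $y_n$ with probability $2^{-n}$ |
| $f_{\rm right}$ | $(0,0,1)$ | $o_{bc}$, with independent $b\sim{\rm Ber}(G(p))$ and $c\sim{\rm Ber}(q)$ |
| $f_{\rm gamble}$ | $(0,1,0)$ | $o_{10}$ with probability $p$, otherwise $o_{00}$ |
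| $f_{bc}$ | $(b,c,0)$ | $o_{00}$ |

The initial state offers left and right. At $y_n$, the gamble has feature $f_{\rm gamble}$ and the safe action has feature $t_nf_{10}+(1-t_n)f_{00}$. At $o_{bc}$, both actions have feature $f_{bc}$.

Gambling at $y_n$ is optimal exactly when $t_n\le p$. The optimal action values at the initial state are therefore

$$\text{left}:\ (G(p),F(p),0),\qquad\text{right}:\ (G(p),q,1).$$

The family is $X=X_1\cup X_2$, where

$$X_1=\{(p,F(p)):p\in[0,1]\},\qquad X_2=\{(t_j,F(t_j)-2^{-j}):j\ge1\}.$$

Right is optimal on $X_1$, and left is optimal on $X_2$.

The function $F$ is increasing and right-continuous, and $X_2$ lists its left limits at the jumps. So $X$ is the closure of its graph and is compact. The set $X_2$ is dense in $X$: approach $p<1$ by rationals from above, and $p=1$ from below. No point of $X_2$ is isolated, as one sees by letting $p\uparrow t_j$ in $X_1$.

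**Behavior on $X_2$.** Let $u_K(p,q)$ be the expected fraction of the first $K$ episodes that go left. The transition laws are continuous in total variation, so $u_K$ is continuous on $X$.

Fix the point of $X_2$ with $p=t_j$. Let $c_{K,n}\le2^{-n}$ be the expected fraction of episodes that reach $y_n$ and gamble. Summing the gaps of the actions taken gives

$$\frac{\mathbb ER^1(K)}K\ge\sum_{t_n>p}(t_n-p)\,c_{K,n},\qquad\frac{\mathbb ER^2(K)}K\ge2^{-j}(1-u_K)-\sum_{t_n>p}c_{K,n}.$$

The hypothesis on $R^1$ forces $c_{K,n}\to0$ whenever $t_n>p$. By dominated convergence, their sum also tends to zero. The hypothesis on $R^2$ then forces $u_K\to1$.

**Category.** It follows that each open set $U_n=\bigcup_{K\ge n}\{u_K>1-1/n\}$ contains $X_2$, and so is dense. The complement of each point of $X_2$ is also open and dense. By Baire's theorem, some point of $X_1$ lies in every $U_n$.

At that point $\mathbb ER^3(K)/K=u_K$, and $\limsup u_K=1$. Since $0\le R^3(K)/K\le1$, Fatou's lemma gives $\limsup R^3(K)/K=1$ almost surely. $\square$

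# E. Proof of Lemma 1

Fix $i,h$ and all weights except $v=w^i_h$. Write $L=L^i_h$, and define $B(t)$ like $B^i_h(t)$ with $L$ in place of $T^i_h$. Let $\sigma$ be either $\nu_h$ or $\nu^*_h$. Neither depends on $v$, because $\pi_*$ at earlier steps is determined by the weights of those steps.

Use orthonormal coordinates on $L^\perp$. For a state and an unordered pair of actions with $z\notin L$, put $u=\Pi_{L^\perp}z/\|\Pi_{L^\perp}z\|$. Assign this triple to the first coordinate $j$ maximizing $|u_j|$. Since $|u_j|\ge d^{-1/2}$,

$$|\langle u,v\rangle|\le t\ \Longrightarrow\ |v_j-\xi|\le t\sqrt d,\qquad\text{where }\ \xi=-\sum_{k\ne j}u_kv_k/u_j.$$

Let $\beta_j$ be the image under $\xi$ of $\sigma$ times counting measure, restricted to the triples assigned to $j$. It does not depend on $v_j$. The total masses of the $\beta_j$ do not depend on $v$, and they sum to at most $A^2/2$. In the notation of Lemma 9,

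$$\sup_{t>0}\frac{\sigma(B(t))}t\le2\sqrt d\sum_j\beta_j^*(v_j).\tag{7}$$

By Lemma 9 and Fubini's theorem, the right side is finite for almost every $v$.

Take $\sigma=\nu_h$. Letting $t\downarrow0$ shows that almost every tied difference lies in $L$, so $T^i_h\subseteq L$. The reverse inclusion holds because the reward respects $\mathcal E$. Thus $T^i_h=L$, and (7) gives (R1).

Now take $\sigma=\nu^*_h$. If the left side of (7) exceeds $y$, some $\beta^*_j(v_j)$ exceeds $y/(2d^{3/2})$. By Lemma 9 and the density bound, this has probability at most $3A^2d^{3/2}/(sy)$. A union bound over $i,h$ completes the proof. $\square$

# F. Proof of Lemma 2

By Lemma 1 we may assume $T^i_h=L^i_h$. The law of the step-$h$ feature under any policy is absolutely continuous with respect to its law under uniform actions. By Lemma 8, $W_h$ therefore belongs to a countable family $\mathcal W$ that depends only on the dynamics and $h$.

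Fix $i,h$ and all weights except $v=w^i_h\in L^\perp$, where $L=L^i_h$. Let $\mathcal A(x)$ be the set of actions that are lexicographically best in the first $i-1$ objectives. Neither $\mathcal A(x)$ nor $\nu^*_h$ depends on $v$.

For $W\in\mathcal W$, put $N=(W+L)^\perp$ and

$$g_v(x)=\max\{\langle\phi(x,a),v\rangle:a\in\mathcal A(x),\ \phi(x,a)\in W\},$$

with $\max\emptyset=-\infty$. Define

$$C_W=\{v\in L^\perp:\ \langle\phi(x,b),v\rangle\le g_v(x)\text{ for }\nu^*_h\text{-almost every }x\text{ and all }b\in\mathcal A(x)\}.$$

Adding an element of $N$ to $v$ does not change $g_v$. Hence $C_W$ meets each coset of $N$ in a closed convex set.

Call $v$ *exceptional* if, for some $W\in\mathcal W$, it lies on the boundary of this convex set within its coset. The boundary of a convex set is null, and it is empty when $N=\{0\}$. By Fubini's theorem and countability, the exceptional weights form a null set. Fubini's theorem applies because membership in $C_W$ is the vanishing of a Borel function of all the weights, and interior points are detected by countably many translates.

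Let $v$ be non-exceptional, and take $W=W_h$, so that $N=N^i_h$. Since $\pi_*$ plays every optimal action, at $\nu^*_h$-almost every state each optimal $a$ has $\phi(x,a)\in W$. Thus $v\in C_W$ and $g_v(x)=\langle\phi(x,a),v\rangle$.

Because $v$ is not exceptional, there is $\rho>0$ with $v+u\in C_W$ for all $u\in N$ of norm at most $\rho$. Using a countable dense set of such $u$, we obtain for almost every $x$ and all $b\in\mathcal A(x)$ that

$$\langle\phi(x,b),v\rangle+\rho\|\Pi_N\phi(x,b)\|\le\langle\phi(x,a),v\rangle.$$

As $\Pi_N\phi(x,a)=0$, this is (R2). $\square$

# G. Proof of Lemma 3

We prove the claims about $\hat T^i_h$ and $\tilde w^i_h$ by backward induction on $h$. Suppose they hold at all later steps.

**Regression.** Let $\pi$ be the greedy policy of the coarse weights at the start of epoch $\ell$. By Lemma 6, $\|w^i_{\pi,h}-w^i_h\|$ is geometric.

The step-$h$ features in exploration batch $h$ are i.i.d. from a fixed law with essential span $F_h$. By Hoeffding's inequality, their Gram matrix is eventually at least a constant times $2^{\ell/3}$ on $F_h$. Lemma 7 gives $\|\bar w^i_h-w^i_{\pi,h}\|=O(2^{-\ell/6}\sqrt{\log\ell})$. Hence $\|\bar w^i_h-w^i_h\|$ is geometric, and in particular it is $o(\tau_\ell)$.

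**The scan.** The states $y_{h,j}$ are i.i.d. with law $\nu_h$. Almost surely, all their tied differences lie in $T^i_h$, and there is a finite $j_0$ with two properties.

- The tied differences of the first $j_0$ states span $T^i_h$. Indeed, while their span is a proper subspace, a fresh state enlarges it with a positive probability that depends only on that subspace.
- For all $j>j_0$, we have $y_{h,j}\notin B^i_h(j^{-2/\alpha})$. This follows from the Borel–Cantelli lemma.

Consider the ideal scan that accepts $u$ exactly when $\langle u,w^i_h\rangle=0$. Its current subspace is always orthogonal to $w^i_h$, so it accepts precisely the tied differences that are not yet spanned. After $j_0$ states it holds $T^i_h$.

The finitely many residuals it rejects up to that point satisfy $|\langle u,w^i_h\rangle|\ge c_0$, for some $c_0>0$ independent of $\ell$. Those it rejects later satisfy $|\langle u,w^i_h\rangle|>\ell^{-2/\alpha}$.

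The estimation error is $o(\tau_\ell)$, and $\tau_\ell=o(\ell^{-2/\alpha})$. So Algorithm 2 eventually makes every decision as the ideal scan does, and $\hat T^i_h=T^i_h$. Projection onto $(T^i_h)^\perp$ cannot increase the error. This completes the induction.

**The survey.** By Lemma 6, the total variation distance between the $\ell$ survey episodes and $\ell$ episodes of $\pi_*$ is geometric. By Lemma 8, the features of the latter fail to span exactly $W_h$ with exponentially small probability. The conditional failure probabilities are therefore almost surely summable. The conditional Borel–Cantelli lemma gives $\hat W_h=W_h$ eventually. $\square$

# H. Proof of Lemma 4

By Lemma 3, all estimated subspaces are eventually correct. The last line of Algorithm 1 then ensures that $\hat w^i_h\perp T^i_h$ and $\hat w^i_h\to w^i_h$. By Lemma 6, the episode law of $\hat\pi_\ell$ tends to that of $\pi_*$ in total variation.

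Fix $i,h$, and write $M=M^i_h$ and $n=2^\ell$. For the exploitation episodes, let $\phi_k$ be the step-$h$ feature and set

$$\psi_k=\mathbf 1\{\phi_k\in W_h\}\,\Pi_M\phi_k,\qquad U=\sum_k\psi_k\psi_k^\top.$$

The convergence of the episode law and Hoeffding's inequality show that eventually $U\succeq(\gamma n/2)I$ on $M$.

Let $\delta=w^i_{\hat\pi_\ell,h}-w^i_h$. If $\phi_k\in W_h$, then $\phi_k\in T^i_h\oplus M$, so its return equals $\langle\psi_k,w^i_h\rangle+\langle\phi_k,\delta\rangle+\xi_k$, with $\xi_k$ as in Lemma 7. Inverting $U$ on $M$,

$$v^i_h-\Pi_Mw^i_h=U^{-1}\sum_k\psi_k\xi_k+U^{-1}\sum_k\psi_k\langle\phi_k,\delta\rangle.$$

By Lemma 7, the first term eventually has norm at most $H\sqrt{2d/\gamma}\,\epsilon_\ell$.

For the second, let $\eta=\mathbb E_{\pi_*}|\langle\phi(x_h,a_h),\delta\rangle|$. Since $\langle\phi,\delta\rangle=\mathbb P_h(V^i_{\hat\pi_\ell,h+1}-V^i_{*,h+1})$, we have $\eta\le D^i_{h+1,\ell}$. Equivalence of norms on $W_h$ gives $\|\Pi_{W_h}\delta\|\le C\eta$, with $C$ depending only on the instance. If $\eta=0$, the second term vanishes.

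Otherwise, given the past, the variables $\mathbf 1\{\phi_k\in W_h\}|\langle\phi_k,\delta\rangle|/\eta$ are i.i.d. in $[0,C]$ with mean $1+o(1)$. Their average is eventually at most $2$. In both cases,

$$\|v^i_h-\Pi_Mw^i_h\|\le H\sqrt{2d/\gamma}\,\epsilon_\ell+(4/\gamma)D^i_{h+1,\ell}.\tag{8}$$

Finally, use backward induction on $h$. If the fine errors at later steps are geometric, then so is $D^i_{h+1,\ell}$, by Lemma 6. By (8) and Lemma 3, the candidate $v^i_h+\Pi_{N^i_h}\tilde w^i_h$ is geometrically close to both $w^i_h$ and $\tilde w^i_h$. It is therefore eventually accepted, and (8) is the claimed bound. $\square$

# I. Proof of Lemma 5

Fix $h$, and take $\ell$ so large that $\hat w^j_h\perp T^j_h$ and $\|\hat w^j_h-w^j_h\|\le\rho/2$ for all $j$. Let $B^j=B^j_h(2e^j_{h,\ell})$, so that $\nu^*_h(B^j)\le2\kappa e^j_{h,\ell}$. We ignore a $\nu_h^*$-null set of states.

Let $a$ be optimal at $x$, let $b$ first lose to $a$ in objective $j$, and put $z=z(x,a,b)$. The actions tie in all earlier objectives, so their estimated scores tie there too. If $x\notin B^j$, then (R2) gives

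$$\langle z,\hat w^j_h\rangle\ge\langle z,w^j_h\rangle-\tfrac\rho2\|\Pi_{N^j_h}z\|-e^j_{h,\ell}\operatorname{dist}(z,T^j_h)\ge\tfrac12\langle z,w^j_h\rangle-e^j_{h,\ell}\operatorname{dist}(z,T^j_h)>0.$$

So $b$ is not greedy. We now split the integral defining $D^i_{h,\ell}$ into three parts.

1. **States in no $B^j$.** Every greedy action is optimal, and all optimal actions have equal scores. Thus $\hat\pi_\ell$ and $\pi_*$ agree at $x$. These states contribute at most $D^i_{h+1,\ell}$.

2. **States in some $B^j$ with $j<i$.** These contribute at most $2\kappa H\sum_{j<i}e^j_{h,\ell}$.

3. **The remaining states.** Their mass is at most $2\kappa\sum_je^j_{h,\ell}$. Every greedy action $b$ ties with $a$ in the first $i-1$ objectives. Hence $\langle z,\hat w^i_h\rangle\le0\le\langle z,w^i_h\rangle$, which implies
$$|V^i_{*,h}(x)-Q^i_{\hat\pi_\ell,h}(x,b)|\le2\|\hat w^i_h-w^i_h\|+\|w^i_{\hat\pi_\ell,h}-w^i_h\|.$$
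The right side is $o(1)$ by Lemmas 4 and 6.

Adding the three parts proves the recursion. For the last claim, couple $\hat\pi_\ell$ with $\pi_*$ until the first visit to one of the sets $B^j$, and take a union bound over $j$ and $h$. $\square$

# J. Auxiliary Lemmas

**Lemma 6.** *Let the instance be Diophantine, and let $0\le h\le H$. Suppose $\pi$ is greedy for weights satisfying $v^i_{h'}\perp T^i_{h'}$ and $\|v^i_{h'}-w^i_{h'}\|\le t$ for all $i$ and all $h'>h$. Then each of the following is at most $Ct^\alpha$, where $C$ depends only on the instance:*

- *the total variation distance between continuing with $\pi$ and with $\pi_*$, after any common policy for the first $h$ steps;*
- *$\int|V^i_{\pi,h+1}-V^i_{*,h+1}|\,d\nu^*_{h+1}$;*
- *$\|w^i_{\pi,h}-w^i_h\|$, when $h\ge1$.*

**Proof.** Let $h'>h$ and $x\notin\bigcup_iB^i_{h'}(t)$. A difference $z\in T^i_{h'}$ is orthogonal to both $v^i_{h'}$ and $w^i_{h'}$. Any other difference satisfies

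$$|\langle z,v^i_{h'}-w^i_{h'}\rangle|\le t\operatorname{dist}(z,T^i_{h'})<|\langle z,w^i_{h'}\rangle|.$$

So all comparisons agree, and $\pi=\pi_*$ at $x$. Couple the two episodes until they first enter a near-tie set. This happens with probability at most $A^H\sum_{i,h'}\nu_{h'}(B^i_{h'}(t))=O(t^\alpha)$, which is the first claim.

Returns differ by at most $H$. Using $\pi_*$ for the first $h$ steps therefore gives the second claim. Using uniform actions gives $\mathbb E|\langle\phi(x_h,a_h),w^i_{\pi,h}-w^i_h\rangle|=O(t^\alpha)$. This expectation defines a norm on $F_h$, which gives the third. $\square$

**Lemma 7.** *Consider a batch of epoch $\ell$ that follows a Markov policy $\pi$ after step $h$. Let $\xi_k$ be the step-$h$ return of episode $k$ minus $\langle\phi_k,w^i_{\pi,h}\rangle$. Let $\psi_k\in\mathbb R^d$ be a fixed function of $\phi_k$, and let $U=\sum_k\psi_k\psi_k^\top$, with pseudoinverse $U^\dagger$. Then eventually*

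$$\Big\|(U^\dagger)^{1/2}\sum_k\psi_k\xi_k\Big\|\le H\sqrt{d\log\ell}.$$

**Proof.** Condition on the past and on the batch's step-$h$ states and actions. The $\xi_k$ are then independent and centered, each with range at most $H$. Every coordinate of the vector has the form $\sum c_k\xi_k$ with $\sum c_k^2\le1$. By Hoeffding's inequality, it exceeds $H\sqrt{\log\ell}$ in absolute value with probability at most $2\ell^{-2}$. Apply the Borel–Cantelli lemma. $\square$

**Lemma 8.** *Let $\beta$ be a probability measure on $\mathbb R^d$. Only countably many subspaces are essential spans of measures $\beta'\ll\beta$. Moreover, $\ell$ independent samples from $\beta$ span its essential span except with probability $O(e^{-c\ell})$, for some $c>0$.*

**Proof.** Let $L$ be the essential span of some $\beta'\ll\beta$, with dimension $q\ge1$. Every proper subspace $L'\subset L$ has $\beta(L\setminus L')>0$. Drawing samples one at a time shows that $q$ independent samples from $\beta$ span exactly $L$ with positive probability. These events are disjoint for distinct $L$ of dimension $q$, so there are countably many such $L$. For the second claim, take $\beta'=\beta$ and split the samples into blocks of size $q$. $\square$

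**Lemma 9 (Hardy–Littlewood maximal inequality).** *For a finite Borel measure $\beta$ on $\mathbb R$, let $\beta^*(v)=\sup_{r>0}\beta([v-r,v+r])/(2r)$. For every $y>0$, the set $\{\beta^*>y\}$ has Lebesgue measure at most $3\beta(\mathbb R)/y$.*
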